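# Generalized Additive Conditional Quantiles at Several Forecast Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized additive quantile model with an unknown link can be fitted to a time series separately at each forecast horizon. We ask for which processes all these fits are correctly specified. We consider Markov processes whose transition law depends on an additive index of $d\ge 3$ lags. Under regularity conditions, correct specification at horizon two forces additive i.i.d. errors on a transformed scale, with a linear first lag. Each further horizon forces exactly one more lag to be linear. Hence the model is correct at the first $d+1$ horizons if and only if the series is a monotone transformation of a linear autoregression. For Gaussian additive autoregressions with nondecreasing components, and for Gaussian ARCH models, we prove rigidity at a single quantile level. Without the regularity conditions the conclusion fails: any smooth increasing link and any bounded smooth components occur in an absolutely regular process that is generalized additive at every horizon and level.

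## 1 Introduction

Let $\{Y_t\}$ be a time series with values in an open interval $E$, and let $X_t=(Y_t,\dots,Y_{t-d+1})^{\rm T}$ collect its $d$ most recent values. For a horizon $h\ge1$ and a level $0<\alpha<1$, write $Q_{h,\alpha}(x)$ for the $\alpha$th quantile of $Y_{t+h}$ given $X_t=x$. The generalized additive model states that
$$
Q_{h,\alpha}(x)=G_{h,\alpha}\Big(\sum_{u=1}^d q_{u,h,\alpha}(x_u)\Big),\tag{1.1}
$$
where the link and the components are unknown.

Horowitz (2001) studied this structure for conditional means. Horowitz and Mammen (2007) obtained optimal rates, also for quantiles. Cheng and De Gooijer (2023) developed the quantile version for absolutely regular data, extending the additive model of De Gooijer and Zerom (2003). These papers treat one response at a time. In a time series, however, $Y_{t+1},Y_{t+2},\dots$ are produced by the same dynamics, and direct forecasting (see Marcellino et al., 2006) fits a separate model to each of them. We therefore ask: *for which processes can (1.1) hold at several horizons at once?*

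Parametric nonlinear models are known to lose their form when iterated or aggregated; see Baillie and Bollerslev (1992) and Drost and Nijman (1993) for GARCH models. Multi-step predictors are accordingly computed by repeated smoothing (Chen et al., 2004) or by simulation (Wu and Politis, 2023). These facts do not settle our question, because (1.1) supplies $d+1$ new unknown functions for every pair $(h,\alpha)$. We know of no earlier characterization for this model.

Monotone transformations of linear autoregressions, such as those underlying the models of Rügamer et al. (2021), satisfy (1.1) at all horizons. We give conditions under which they are the only solutions, and we determine exactly what each horizon contributes.

The starting point is the identity behind the estimators of Horowitz and of Cheng and De Gooijer: under (1.1), the ratio of two partial derivatives does not depend on the remaining covariates. This separability property goes back to Leontief (1947), and its ordinal form to Debreu (1960). We show that it makes certain level curves straight. Straight quantile curves that never cross are parallel, as is familiar from linear quantile regression (Koenker, 2005). A deconvolution then identifies the transition law.

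Section 2 sets up the problem, and Section 3 gives the characterization. Section 4 treats a single level. Section 5 constructs nonlinear processes that satisfy (1.1) at all horizons, and Section 6 concludes. The proofs are in four appendices.

A *box* is a product of open intervals. A *ridge function* is a function of one linear form, constants included. We put $q_u=0$ for $u>d$, and $\Phi$ is the standard normal distribution function.

## 2 Methodology

### 2.1 Preamble

We assume throughout that
$$
\mathbb P(Y_{t+1}\in\cdot\mid Y_t,Y_{t-1},\dots)=K\big(S(X_t),\cdot\big),\qquad S(x)=\sum_{u=1}^dq_u(x_u),\tag{2.1}
$$
where $K(s,\cdot)$ is a law on $E$ with distribution function $F(y|s)$. Thus (1.1) holds at horizon one with components common to all levels. At later horizons the components may depend on the level. The quantiles $Q_{h,\alpha}$ are determined by (2.1), so no mixing condition is needed.

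For $1\le k\le d$, we call the process **$k$-linear** if there are a $C^1$ diffeomorphism $\Lambda:E\to\mathbb R$ and a random variable $\varepsilon$ such that $K(s,\cdot)$ is the law of $\Lambda^{-1}(s+\varepsilon)$ for every $s$, and $q_1,\dots,q_k$ are affine functions of $\Lambda$. With $Z_t=\Lambda(Y_t)$ and $f_u=q_u\circ\Lambda^{-1}$, this gives
$$
Z_{t+1}=c+\sum_{u\le k}\varphi_uZ_{t+1-u}+\sum_{u>k}f_u(Z_{t+1-u})+\varepsilon_{t+1}\tag{2.2}
$$
with i.i.d. errors. A $d$-linear process is thus a monotone transformation of a linear AR($d$) process.

### 2.2 Propagating the additive components

Define the partial indices $T_j(x)=\sum_{u=1}^dq_{u+j-1}(x_u)$, so that $T_1=S$. Put $F_1=F$ and
$$
F_{h+1}(y|\tau_1,\dots,\tau_{h+1})=\int F_h\big(y\,\big|\,\tau_2+q_1(z),\dots,\tau_{h+1}+q_h(z)\big)\,K(\tau_1,{\rm d}z).\tag{2.3}
$$
Since $T_j(z,x_1,\dots,x_{d-1})=q_j(z)+T_{j+1}(x)$, conditioning on $Y_{t+1}$ shows by induction that
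$$
\mathbb P(Y_{t+h}\le y\mid X_t=x)=F_h\big(y\,|\,T^{h}(x)\big),\qquad T^{h}=(T_1,\dots,T_h).\tag{2.4}
$$
The transposed Jacobian of $T^h$ is the $d\times h$ matrix $M_h(x)=\big(q'_{u+j-1}(x_u)\big)_{u,j}$. We call $x$ **$h$-regular** if $M_h(x)$ still has rank $h$ after any one row is deleted.

### 2.3 Eliminating the link function

We call a function $Q$ on a box **generalized additive** if $Q(x)=G(\sum_ur_u(x_u))$, where either $G$ is monotone, or $G$ and all $r_u$ are $C^1$.

A **reversal** of $Q$ consists of two values $b,b'$ of one coordinate and two values $w,w'$ of the vector of remaining coordinates such that
$$
Q(b,w)<Q(b,w')\quad\text{and}\quad Q(b',w)>Q(b',w').\tag{2.5}
$$
A generalized additive function with a monotone link has no reversal.

We call a $C^1$ function **locally separable** if every point at which its gradient is nonzero lies in a box without reversals. Every generalized additive $C^1$ function is locally separable. Indeed, when $G$ and the $r_u$ are $C^1$, we have $G'\ne0$ at such a point, so $G$ is monotone nearby.

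## 3 Rigidity of the link function and the additive components

Fix nonempty open intervals $I\subseteq E$ and $\mathcal A\subseteq(0,1)$. We require (1.1) only for $x\in I^d$ and $\alpha\in\mathcal A$. In this section $K(s,\cdot)$ is defined for all real $s$, and we use the following conditions.

**(C1)** $d\ge3$, each $q_u$ is $C^1$, and $q_1'$ has no zero. The functions $q_2$ and $q_d$ are nonconstant on $I$. There is no constant $\rho$ such that $q'_{u+1}=\rho q'_u$ on $I$ for all $u<d$.

**(C2)** The density $\partial_yF$ is positive and continuous on $E\times\mathbb R$, and bounded on $C\times\mathbb R$ for every compact $C\subset E$. The map $s\mapsto K(s,\cdot)$ is $C^2$ in total variation norm, with bounded first and second derivatives.

**(C3)** For every $y$ in a dense set $\mathcal Y\subseteq E$, the function $\partial_sF(y|\cdot)$ is integrable, and its Fourier transform does not vanish identically on any interval.

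**(C4)** At least one of the following holds.

- **(a)** The map $s\mapsto K(s,\cdot)$ extends to a bounded holomorphic map from a strip $|{\rm Im}\,s|<\delta$ into the complex measures.
- **(b)** $I=E$, $\mathcal A=(0,1)$, $\partial_sF$ has no zero, and $q_1$ and $q_d$ map $E$ onto $\mathbb R$.

Condition (C3) holds whenever $\partial_sF(y|\cdot)$ decays exponentially and is not identically zero, because its transform is then analytic. Alternative (C4a) does not require analytic components or a monotone link.

**Lemma 3.1.** *Under (C1), the box $I^d$ contains a 2-regular point. If (C4b) also holds, the images of the 2-regular points under $T^2$ are dense in $\mathbb R^2$.*

**Theorem 3.1.** *Let (C1)–(C4) hold.*

*i) The quantile $Q_{2,\alpha}$ is generalized additive on $I^d$ for every $\alpha\in\mathcal A$ if and only if the process is 1-linear.*

*ii) Suppose that the process is 1-linear and that the characteristic function of $\varepsilon$ has no real zero. Let $2\le H\le d+1$. Then $Q_{2,\alpha},\dots,Q_{H,\alpha}$ are generalized additive on $I^d$ for every $\alpha\in\mathcal A$ if and only if the process is $(H-1)$-linear. In that case, for all $x\in E^d$, $0<\alpha<1$ and $h\le H$,*
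$$
Q_{h,\alpha}(x)=\Lambda^{-1}\Big(c_{h,\alpha}+\sum_{u=1}^d\sum_{j=1}^ha_{h-j}\,q_{u+j-1}(x_u)\Big),\tag{3.1}
$$
*where the $c_{h,\alpha}$ are constants, $a_0=1$ and $a_k=\sum_{u=1}^{\min(k,d)}\varphi_ua_{k-u}$. If $H=d+1$, then (3.1) holds for every $h$.*

*Both statements remain true with "locally separable" in place of "generalized additive".*

So $d+1$ horizons decide all horizons. No smaller number does, as any $(d-1)$-linear process with a nonlinear last component shows.

**Remark 3.1.** Consider $Y_{t+1}=m(S(X_t))+\sigma(S(X_t))\eta_{t+1}$ with standard normal errors and components satisfying (C1). Suppose that $m'$ and $\sigma$ are bounded and holomorphic on a strip, and bounded below by a positive constant on $\mathbb R$. Then (C2), (C3) and (C4a) hold.

If the process is 1-linear, equating quantiles gives $\Lambda(m(s)+\sigma(s)z)=s+e(z)$ for some function $e$. Hence
$$
\Lambda'\big(m(s)+\sigma(s)z\big)\,\{m'(s)+\sigma'(s)z\}=1\quad\text{for all }s,z.
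$$
The second factor cannot vanish, so $\sigma'=0$. Then $\Lambda'$ and $m'$ are constant. Any curvature in $m$, and any heteroscedasticity, therefore violates (1.1) at horizon two. Only the linear Gaussian autoregressions satisfy it up to horizon $d+1$.

For horizons below $d$, the intermediate horizons need not be examined.

**Theorem 3.2.** *Let (C1)–(C3) and (C4a) hold. Suppose that $K$ is boundedly complete, that is, a bounded function with integral zero under every $K(s,\cdot)$ vanishes almost everywhere. Let $2\le h\le d-1$, and let $I^d$ contain an $h$-regular point. Then $Q_{h,\alpha}$ is generalized additive on $I^d$ for every $\alpha\in\mathcal A$ if and only if the process is $(h-1)$-linear.*

If $q_d'(x_u)\ne0$ for $u>d-h$, the last $h$ rows of $M_h(x)$ form a basis. The point $x$ is then $h$-regular as soon as one other row has no zero coordinate in that basis.

**Corollary 3.1.** *Let (C1)–(C3) and (C4a) hold. Suppose either that $h=2$ and the process is not 1-linear, or that $3\le h\le d+1$ and the process is $(h-2)$-linear but not $(h-1)$-linear, with $\varepsilon$ as in Theorem 3.1 ii). Then, for every $\alpha$ in an open dense subset of $(0,1)$,*
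$$
\inf_{\widetilde Q}\int_{I^d}|Q_{h,\alpha}(x)-\widetilde Q(x)|\,{\rm d}x>0,
$$
*where $\widetilde Q$ ranges over all measurable generalized additive functions with a monotone link. In particular, no estimator of that form is $L^1$-consistent.*

**Remark 3.2.** Part i) of Theorem 3.1 is false for two lags. Let
$$
Y_{t+1}=\log\big(1+e^{Y_t-Y_{t-1}}\big)+\varepsilon_{t+1}
$$
with normal errors. Conditions (C2), (C3) and (C4a) hold, and the process is not 1-linear. Nevertheless,
$$
Y_{t+1}-Y_t=\log\big(e^{-Y_t}+e^{-Y_{t-1}}\big)+\varepsilon_{t+1},
$$
so every two-step quantile is an increasing function of $e^{-x_1}+e^{-x_2}$. The identity used here solves a functional equation studied by Lundberg (1977).

**Remark 3.3.** The condition on $\varepsilon$ in part ii) cannot be dropped. Take $\Lambda(z)=z$, $d=4$, $p(z)=\sin2\pi z$ and
$$
(q_1,q_2,q_3,q_4)=(z/2,\ -z/4+p,\ -p/2,\ p/4).
$$
Let $\varepsilon$ be a normal variable plus an independent uniform variable on $[0,1]$. Define $a_k=a_{k-1}/2-a_{k-2}/4$, starting from $a_0=1$ and $a_{-1}=0$. Then $a_2=0$ and
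$$
\sum_{j\le k}a_{k-j}q_j(z)=a_kz+\mathbb I(k=2)\,p(z).
$$
The law of $p(s+\varepsilon)$ does not depend on $s$. Lemma B4 therefore gives (1.1) at every horizon, although the process is not 2-linear.

## 4 Rigidity at a single quantile level

Cheng and De Gooijer (2023) work at one fixed level. For two standard Gaussian models, one level already gives rigidity.

**Theorem 4.1.** *Let $d\ge3$ and $Y_{t+1}=S(X_t)+\varepsilon_{t+1}$ with i.i.d. nondegenerate normal errors. Suppose that all $q_u$ are nondecreasing and $C^1$, and that $q_1,q_2,q_d$ are nonconstant on $I$. Fix $\alpha\in(0,1)$ and $2\le H\le d+1$. Then $Q_{2,\alpha},\dots,Q_{H,\alpha}$ are generalized additive on $I^d$ if and only if $q_1,\dots,q_{H-1}$ are affine on $\mathbb R$.*

**Theorem 4.2.** *Let $Y_{t+1}=S(X_t)^{1/2}\eta_{t+1}$ with i.i.d. standard normal errors. Suppose that all $q_u$ are positive and $C^1$, and that $q_1$ is nonconstant with at most polynomial growth. If $\alpha\ne1/2$, then $Q_{2,\alpha}$ is not generalized additive on any box containing a 2-regular point.*

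**Remark 4.1.** In the ARCH($d$) model, $q_u(y)=\omega/d+c_uy^2$ with $\omega,c_u>0$. Its one-step quantiles satisfy (1.1) with a square-root link. The rows of $M_2(x)$ are $2x_u(c_u,c_{u+1})$, with $c_{d+1}=0$. If the ratios $c_{u+1}/c_u$, $u<d$, are not all equal, every point with nonzero coordinates is 2-regular. Then (1.1) fails at horizon two on every box and at every level except the median.

## 5 Bounded additive components

One might now expect that validity at all horizons always restricts the one-step link or components. The next result shows that, for bounded components and a given level, it does not. Its transition law is a mixture that is linear in an additive index, in the spirit of Raftery (1985).

**Theorem 5.1.** *Fix $\alpha_0\in(0,1)$, bounded $C^1$ functions $q_1,\dots,q_d$ on $\mathbb R$, and a $C^1$ function $G$ on $\mathbb R$ with $G'>0$. There is a strictly stationary process of the form (2.1), with positive continuous transition density and geometrically decreasing $\beta$-mixing coefficients, such that:*

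*i) $Q_{1,\alpha_0}(x)=G(\sum_uq_u(x_u))$;*

*ii) for all $h$ and $\alpha$, we have $Q_{h,\alpha}(x)=G_\alpha(\sum_ur_{h,u}(x_u))$, with an increasing link that does not depend on $h$ and $C^1$ components that do not depend on $\alpha$.*

*The kernel can be chosen to satisfy (C2) and (C3).*

A process with a bounded nonconstant $q_1$ is not 1-linear. Hence (C4) cannot be omitted from Theorem 3.1.

## 6 Concluding Remarks

Under the conditions of Section 3, correctness of the generalized additive quantile model at $d+1$ horizons reduces it to a transformed linear autoregression. If the process is nonlinear in any other way, some direct fit is misspecified, however flexible its link and components are.

Two cases remain open. First, we have not classified processes with two lags, or with the geometric components excluded in (C1).

Second, we have assumed common components at horizon one. Without that assumption there are further solutions at horizon two. An example is
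$$
Y_{t+1}=\varphi Y_t+\Big\{\sum_{u=2}^d\sigma_u(Y_{t+1-u})\Big\}C_{t+1},
$$
with positive $\sigma_u$ and standard Cauchy errors. Its one-step and two-step quantiles are additive, because the scales of independent Cauchy variables add.

# Supplementary Material

## A Preliminary Lemmas

We call a $C^1$ function **flat** at $\tau$ if its gradient at $\tau$ is nonzero and it is constant near $\tau$ on some hyperplane through $\tau$. We write $\nabla_{-v}$ for the gradient with its $v$th entry removed.

**Lemma A1.** *Let $Q$ be $C^1$ and have no reversal on a box. Suppose that two points of the box differ only in coordinate $v$, and that $\nabla_{-v}Q$ is nonzero at both. Then $\nabla_{-v}Q$ has the same direction at both points.*

*Proof.* Let $n,n'$ be the two unit directions. If $n\ne n'$, then $e=n-n'$ satisfies $e^{\rm T}n>0>e^{\rm T}n'$. A small move of the other coordinates along $e$ produces a reversal. ∎

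**Lemma A2.** *Let $\Psi$ be $C^1$, and let $Q=\Psi\circ T^h$ be locally separable near an $h$-regular point $x^0$. If $\nabla\Psi(T^h(x^0))\ne0$, then $\nabla\Psi$ has constant direction near $T^h(x^0)$. In particular, $\Psi$ is flat there.*

*Proof.* We have $\nabla Q(x)=M_h(x)\nabla\Psi(T^h(x))$, which is nonzero at $x^0$. Choose a box around $x^0$ without reversals, on which all points are $h$-regular and $\nabla\Psi\circ T^h\ne0$.

The matrix obtained by deleting row $v$ of $M_h(x)$ is injective and does not involve $x_v$. By Lemma A1, the direction of $\nabla\Psi(T^h(x))$ therefore does not depend on $x_v$. This holds for every $v$, so the direction is constant on the box. The image of the box is open because $T^h$ is a submersion. ∎

**Lemma A3.** *A function $W$ is a ridge function in each of the following cases.*

*i) $W$ is real analytic on $\mathbb R^h$ and flat at every point of a nonempty open set $O$.*

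*ii) $W$ is $C^2$ on $\mathbb R^2$, has nowhere vanishing gradient, and is flat at every point of a dense set.*

*Proof.* i) For $\tau\in O$, analyticity makes $W$ constant on the whole hyperplane through $\tau$ orthogonal to $\nabla W(\tau)$. Hyperplanes carrying different values are disjoint, hence parallel. Fix $\tau^0\in O$. The points with $W(\tau)\ne W(\tau^0)$ are dense in $O$, so $\nabla W$ is parallel to $\nabla W(\tau^0)$ throughout $O$. All derivatives in orthogonal directions vanish on $O$, and hence everywhere.

ii) The curvature of the level curve through a point depends continuously on the point. It vanishes on a dense set, so it vanishes everywhere. Each component of a level set is thus a straight curve without endpoints that is closed in the plane, that is, a full line. These lines partition the plane, so they are parallel. ∎

## B Multi-step Representation

**Lemma B1.** *Under (C2), $F_h$ is $C^1$ on $E\times\mathbb R^h$ with $\partial_yF_h>0$. It is $C^2$ in $\tau$, with bounded derivatives. Under (C4a) it is also real analytic in $\tau$.*

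*Proof.* Use induction in (2.3). Derivatives in $\tau_1$ act on $K$. Derivatives in the other variables act on the integrand, where they are bounded, locally uniformly in $y$. Dominated convergence gives the differentiability and continuity claims.

Under (C4a), the real shifts $q_j(z)$ preserve the tube $\{\max_j|{\rm Im}\,\tau_j|<\delta\}$. By induction, (2.3) defines a bounded, separately holomorphic function on the tube. Such a function is holomorphic. ∎

Consequently $Q_{h,\alpha}=\Psi_{h,\alpha}\circ T^h$, where the solution $y=\Psi_{h,\alpha}(\tau)$ of $F_h(y|\tau)=\alpha$ is $C^1$, with gradient $-\nabla_\tau F_h/\partial_yF_h$.

**Lemma B2.** *Let (C1)–(C4) hold, and let $Q_{h,\alpha}$ be locally separable on $I^d$ for all $\alpha\in\mathcal A$. Suppose either that $h=2$, or that (C4a) holds and $I^d$ contains an $h$-regular point. Then $F_h(y|\cdot)$ is a ridge function for some $y\in\mathcal Y$.*

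*Proof.* Let $x\in I^d$ be $h$-regular and put $\tau=T^h(x)$. Suppose that $\alpha=F_h(y|\tau)\in\mathcal A$ and $\nabla_\tau F_h(y|\tau)\ne0$. Lemma A2 shows that $\Psi_{h,\alpha}$ is flat at $\tau$. The sets $\{\Psi_{h,\alpha}=y\}$ and $\{F_h(y|\cdot)=\alpha\}$ coincide, so $F_h(y|\cdot)$ is flat at $\tau$ as well.

Assume (C4a). Take an $h$-regular $x^0\in I^d$, using Lemma 3.1 if $h=2$. Choose $y\in\mathcal Y$ with $F_h(y|T^h(x^0))\in\mathcal A$. By the preceding paragraph, $F_h(y|\cdot)$ is flat at every noncritical point in a neighbourhood of $T^h(x^0)$. If there is no such point, this analytic function is constant. Otherwise Lemma A3 i) applies.

Assume (C4b) and $h=2$, and take any $y\in\mathcal Y$. Since $\partial_sF$ has one sign, $\partial_{\tau_2}F_2$ has no zero. Lemma 3.1 gives flatness on a dense set, and Lemma A3 ii) applies. ∎

**Lemma B3.** *Let (C1)–(C3) hold. If $F_2(y|\cdot)$ is a ridge function for some $y\in\mathcal Y$, then the process is 1-linear.*

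*Proof.* Let $\mu_s$ be the law of $q_1$ under $K(s,\cdot)$, with characteristic function $\chi_s$. Put $g=\partial_sF(y|\cdot)$. Then
$$
\partial_tF_2(y|s,t)=\int g(t+w)\,\mu_s({\rm d}w),\qquad
\int e^{-i\xi t}\,\partial_tF_2(y|s,t)\,{\rm d}t=\widehat g(\xi)\chi_s(\xi).
$$
By (C3), the last expression is not identically zero near $\xi=0$. The ridge function therefore depends on $t$, so $F_2(y|s,t)=F_2(y|0,t+as)$ for some $a$. It follows that
$$
\widehat g(\xi)\chi_s(\xi)=\widehat g(\xi)e^{i\xi as}\chi_0(\xi).
$$
Since $\widehat g\ne0$ on a dense set, $\mu_s$ is $\mu_0$ shifted by $as$.

If $a=0$, injectivity of $q_1$ makes $K(s,\cdot)$ constant in $s$, contrary to (C3). So $a\ne0$. The interval $q_1(E)$ carries every shift of $\mu_0$ and hence equals $\mathbb R$. Take $\Lambda=q_1/a$. ∎

In the rest of this appendix, (C2) holds and $K(s,\cdot)$ is the law of $\Lambda^{-1}(s+\varepsilon)$. Changing the sign of the index if necessary, we take $\Lambda$ increasing. By (C2), $\varepsilon$ has a positive, bounded and continuous density $p_\varepsilon$. Given numbers $a_0=1,a_1,\dots,a_{k-1}$, put
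$$
\ell_k=\sum_{j=1}^ka_{k-j}f_j,\qquad f_j=q_j\circ\Lambda^{-1}.
$$

**Lemma B4.** *Suppose that, for each $j<k$, the law of $\ell_j(s+\varepsilon)-a_js$ does not depend on $s$. Let $N_k=\varepsilon_0+\sum_{j=1}^{k-1}\ell_j(\varepsilon_j)$, where $\varepsilon,\varepsilon_0,\varepsilon_1,\dots$ are i.i.d. Define $\Pi_k(s,t)=\mathbb P\{\ell_k(s+\varepsilon)+N_k\le t\}$. Then*
$$
F_k(y|\tau)=\mathbb P\Big\{\sum_{j=1}^ka_{k-j}\tau_j+N_k\le\Lambda(y)\Big\},\tag{B.1}
$$
$$
F_{k+1}(y|\tau)=\Pi_k\Big(\tau_1,\ \Lambda(y)-\sum_{j=1}^ka_{k-j}\tau_{j+1}\Big).\tag{B.2}
$$

*Proof.* Equation (B.1) holds for $k=1$. Substituting (B.1) in (2.3) gives (B.2). If $\ell_k(s+\varepsilon)$ has the law of $a_ks+\ell_k(\varepsilon)$, then (B.2) is (B.1) with $k+1$ in place of $k$. ∎

Suppose from now on that $f_1,\dots,f_{k-1}$ are affine, and define $a_j$ as in Theorem 3.1. For $j<k$, the function $\ell_j$ is affine with slope $a_j$, so Lemma B4 applies. Moreover, $\ell_k-f_k$ is affine.

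By (B.2) and Lemma B1, $\Pi_k$ is $C^2$, and it is real analytic under (C4a). Also $\partial_t\Pi_k>0$, because $N_k$ contains the summand $\varepsilon_0$. The equation $\Pi_k(s,\psi_\alpha(s))=\alpha$ thus defines a $C^2$ function $\psi_\alpha$.

**Lemma B5.** *Let $d\ge3$ and $k\le d$, and let $q_1,q_2,q_d$ be nonconstant on $I$. There is a nonempty open set $O\subseteq\mathbb R$ such that $\psi_\alpha''=0$ on $O$ whenever $Q_{k+1,\alpha}$ is locally separable on $I^d$. The set $O$ does not depend on $\alpha$, and it is dense if $q_d(I)=\mathbb R$.*

*Proof.* By (B.2), the locally separable function $Q=\Lambda\circ Q_{k+1,\alpha}$ equals
$$
Q(x)=\psi_\alpha(S(x))+R(x),\qquad R=\sum_{j=1}^ka_{k-j}T_{j+1}.
$$
Let $i$ be the least $j\ge1$ with $a_{k-j}\ne0$. If $k=1$, then $i=1$. If $k\ge2$, then $a_1=\varphi_1\ne0$, so $i\le k-1$. In both cases $u=d-i$ lies in $\{1,\dots,d-1\}$. The variable $x_u$ enters $R$ only through $a_{k-i}q_d(x_u)$, and $x_d$ does not enter $R$.

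Choose $v\in\{1,2\}\setminus\{u\}$. Let $O$ be the image under $S$ of
$$
\{x\in I^d:\ q_d'(x_u)\,q_v'(x_v)\,q_d'(x_d)\ne0\}.
$$
The set $O$ is open and nonempty. If $q_d(I)=\mathbb R$, it is dense by Sard's theorem.

Take $x$ in the displayed set with $\psi_\alpha'(S(x))\ne0$. By Lemma A1, the ratio
$$
\frac{\partial_uQ}{\partial_dQ}=\frac{q_u'(x_u)}{q_d'(x_d)}+\frac{a_{k-i}\,q_d'(x_u)}{\psi_\alpha'(S(x))\,q_d'(x_d)}
$$
is locally independent of $x_v$. Since $q_v'(x_v)\ne0$, this gives $\psi_\alpha''(S(x))=0$. Hence $\psi_\alpha'\psi_\alpha''=0$ on $O$. So $(\psi_\alpha')^2$, and with it $\psi_\alpha'$, is locally constant on $O$. ∎

**Lemma B6.** *If $\Pi_k$ is a ridge function and the characteristic function of $\varepsilon$ has no real zero, then $f_k$ is affine.*

*Proof.* Since $\partial_t\Pi_k>0$, we have $\Pi_k(s,t)=\Pi_k(0,t-bs)$ for some $b$. Thus the law of $\ell_k(s+\varepsilon)-bs+N_k$ does not depend on $s$.

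Choose $\xi\ne0$ with $\mathbb Ee^{i\xi N_k}\ne0$. Put $r(z)=\ell_k(z)-bz$ and $g(z)=e^{i\xi bz}p_\varepsilon(z)$. Taking characteristic functions gives a constant $c$ such that
$$
\int e^{i\xi r(s+z)}g(z)\,{\rm d}z=c\quad\text{for all }s.
$$
The Fourier transform of $g$ has no zero. By the theorem of Wiener (1932), the translates of such a function span a dense subspace of $L^1(\mathbb R)$. The bounded continuous function $e^{i\xi r}-c/\!\int g$ annihilates all these translates, so it is zero. Since $r$ is continuous, it is constant. ∎

## C Proofs of Theorems

### Proof of Theorem 3.1

If the process is $(H-1)$-linear, (B.1) holds for $k\le H$, and for all $k$ when $H=d+1$. With (2.4), this gives (3.1) and both "if" statements.

For the converses it is enough to assume local separability. Part i) follows from Lemmas B2 and B3.

For part ii), let $2\le k\le H-1$ and suppose that $f_1,\dots,f_{k-1}$ are affine. By Lemma B5, $\Pi_k$ is flat at every point of the nonempty open set
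$$
\{(s,t):\ s\in O,\ \Pi_k(s,t)\in\mathcal A\}.
$$
Under (C4a), Lemma A3 i) makes $\Pi_k$ a ridge function. Under (C4b), the set equals $O\times\mathbb R$ and is dense, so Lemma A3 ii) gives the same conclusion. By Lemma B6, $f_k$ is affine. Induction on $k$ completes the proof. ∎

### Proof of Theorem 3.2

Sufficiency follows from (B.1). For necessity, Lemma B2 gives $y\in\mathcal Y$ for which $F_h(y|\cdot)$ is a ridge function. We show that this property passes to smaller horizons.

Suppose that $F_{j+1}(y|\tau)$ is a function of $c^{\rm T}\tau$. Take $e\in\mathbb R^j$ with $(0,e)$ orthogonal to $c$. Differentiating (2.3) along $(0,e)$ gives
$$
\int(\partial_eF_j)\big(y\,\big|\,\tau_2+q_1(z),\dots,\tau_{j+1}+q_j(z)\big)\,K(\tau_1,{\rm d}z)=0\quad\text{for all }\tau.
$$
The integrand is bounded, continuous in $z$ and free of $\tau_1$. By completeness it vanishes. Since $\tau_2,\dots,\tau_{j+1}$ are arbitrary, $\partial_eF_j(y|\cdot)=0$. The admissible $e$ form a subspace of codimension at most one, so $F_j(y|\cdot)$ is a ridge function.

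Lemma B3 now shows that the process is 1-linear. If the characteristic function of $\varepsilon$ vanished at $\xi$, then $e^{i\xi\Lambda}$ would have integral zero under every $K(s,\cdot)$, contrary to completeness.

Finally, let $2\le k\le h-1$ with $f_1,\dots,f_{k-1}$ affine. Restricting (B.2) to the $(\tau_1,\tau_{k+1})$-plane shows that $\Pi_k$ is a ridge function. Lemma B6 makes $f_k$ affine, and induction finishes the proof. ∎

### Proof of Theorem 4.1

Sufficiency follows from (B.1). For necessity, let $1\le k\le H-1$ and suppose that $q_1,\dots,q_{k-1}$ are affine. Then $N_k$ is nondegenerate normal and all $a_j\ge0$. Hence $\ell_k$ and $\psi_\alpha$ are nondecreasing. By Lemma B5, $\psi_\alpha(s)=bs+c$ on an open interval, with $b\ge0$.

Put $r(z)=\ell_k(z)-bz$ and $D=b\varepsilon+N_k$. On that interval,
$$
\mathbb P\{D+r(s+\varepsilon)\le c\}=\alpha .
$$
Write $\varepsilon=\kappa D+\eta$, where
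$$
\kappa=\frac{b\,{\rm Var}(\varepsilon)}{b^2\,{\rm Var}(\varepsilon)+{\rm Var}(N_k)}.
$$
Then $\eta$ is nondegenerate normal and independent of $D$. Also $\kappa\ge0$ and $b\kappa<1$.

Let $\omega(w)=\mathbb P\{D+r(w+\kappa D)\le c\}$. The function $s\mapsto\mathbb E\,\omega(s+\eta)$ is analytic and equals $\alpha$ on an interval, hence everywhere. Wiener's theorem gives $\omega=\alpha$ almost everywhere.

For fixed $w$, the map
$$
z\mapsto z+r(w+\kappa z)=(1-b\kappa)z+\ell_k(w+\kappa z)-bw
$$
is an increasing homeomorphism of $\mathbb R$. Let $D_\alpha$ be the $\alpha$th quantile of $D$. Then $\omega(w)=\alpha$ means that $D_\alpha+r(w+\kappa D_\alpha)=c$. So the continuous function $r$ is constant, and $q_k$ is affine. Induction on $k$ completes the proof. ∎

### Proof of Theorem 4.2

By symmetry, assume $\alpha>1/2$, and put $z_\alpha=\Phi^{-1}(\alpha)>0$. For $y,s,t>0$,
$$
F_2(y|s,t)=\int\Phi\Big(\frac{y}{\sqrt{t+q_1(z)}}\Big)\frac{e^{-z^2/(2s)}}{\sqrt{2\pi s}}\,{\rm d}z .
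$$
Near each such $(y,s,t)$, the integrand extends holomorphically with an integrable majorant. So $F_2$ is real analytic, with $\partial_yF_2>0>\partial_tF_2$. The quantile $\Psi(s,t)$ is therefore real analytic on $(0,\infty)^2$, with $\partial_t\Psi>0$.

Suppose that $Q_{2,\alpha}$ is generalized additive near a 2-regular point. By Lemma A2, there is a constant $a$ such that $\partial_s\Psi=a\,\partial_t\Psi$ on an open set, and hence on the whole quadrant. For $t>|a|$, the function $\Psi$ is thus constant along the segment from $(1,t)$ to $(0,t+a)$. Letting $s\downarrow0$ along this segment gives
$$
\Psi(1,t)=z_\alpha\{t+a+q_1(0)\}^{1/2}.
$$

Put
$$
\lambda=\{t+a+q_1(0)\}^{-1},\qquad D=q_1(\eta)-q_1(0)-a,\qquad \theta(w)=\Phi\big(z_\alpha(1+w)^{-1/2}\big).
$$
The equation $F_2(\Psi(1,t)|1,t)=\alpha$ becomes
$$
\mathbb E\,\theta(\lambda D)=\theta(0)\quad\text{for all small }\lambda>0.
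$$
The variable $D$ is bounded below and has all moments. Every derivative of $\theta$ is bounded on $[-1/2,\infty)$. Taylor's formula therefore gives $\theta^{(j)}(0)\,\mathbb ED^j=0$ for all $j\ge1$.

Since $q_1$ is nonconstant, the even moments of $D$ are positive. Thus all derivatives of $\theta$ of positive even order vanish at zero. By analyticity, $\theta'(w)=\theta'(-w)$ for $|w|<1$. As $w\uparrow1$, the left side tends to $\theta'(1)<0$ and the right side tends to zero. This is a contradiction. ∎

### Proof of Theorem 5.1

After an affine change of the index, the range of $S$ lies in a compact subinterval of $(0,1)$. Choose $0<\delta<\min(\alpha_0,1-\alpha_0)$. On $[G(0),G(1)]$, define
$$
A(y)=\alpha_0+\delta G^{-1}(y),\qquad B(y)=A(y)-\delta .
$$
Extend $A$ and $B$ to distribution functions on $\mathbb R$ with positive continuous densities and $B<A$. For $0\le s\le1$, let
$$
F(y|s)=(1-s)A(y)+sB(y).
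$$
Its $\alpha$th quantile $G_\alpha(s)$ is increasing in $s$. Since $F(G(s)|s)=\alpha_0$, we have $G_{\alpha_0}=G$, which proves i).

Because $F$ is affine in $s$,
$$
\mathbb P(Y_{t+h}\le y\mid X_t=x)=F(y|R_h(x)),\qquad R_h(x)=\mathbb E\{S(X_{t+h-1})\mid X_t=x\}.
$$
Here $R_1=S$. If $R_h=\sum_ur_{h,u}(x_u)$ with bounded $C^1$ components, conditioning on $Y_{t+1}$ gives
$$
R_{h+1}(x)=\int r_{h,1}\,{\rm d}A+S(x)\int r_{h,1}\,{\rm d}(B-A)+\sum_{u<d}r_{h,u+1}(x_u).
$$
This has the same form, which proves ii).

Let $\nu$ be the law on $[G(0),G(1)]$ with distribution function $G^{-1}$. Then $K(s,\cdot)\ge\delta\nu$, so the $d$-step kernel of $\{X_t\}$ dominates $\delta^d\nu^{\otimes d}$. Doeblin's coupling yields a unique stationary law, with $\beta_n\le(1-\delta^d)^{\lfloor n/d\rfloor}$.

Finally, take a smooth nondecreasing $\zeta:\mathbb R\to[0,1]$ that is the identity on the range of $S$ and has a compactly supported, nonzero derivative. Replacing $F(y|s)$ by $F(y|\zeta(s))$ leaves the process unchanged. The new kernel satisfies (C2). It also satisfies (C3), since its derivative in $s$ is $\zeta'(s)\{B(y)-A(y)\}$. ∎

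## D Proofs of a Lemma and a Corollary

### Proof of Lemma 3.1

It suffices to find three pairwise linearly independent rows of $M_2(x)$. Row $u$ is $(q_u'(x_u),q_{u+1}'(x_u))$. We always choose $x_d$ with $q_d'(x_d)\ne0$, so that row $d$ has direction $(1,0)$.

*Case 1: $q_2'/q_1'$ is nonconstant on $I$.* By continuity, there is $x^*\in I$ such that this ratio takes infinitely many values in every neighbourhood of $x^*$. Choose any $x_{d-1}$ with $q_d'(x_{d-1})\ne0$. Rows $d-1$ and $d$ are then independent. We can choose $x_1$ arbitrarily close to $x^*$ so that row 1 is parallel to neither.

Under (C4b), the values of $q_d$ at noncritical points are dense in $\mathbb R$, by Sard's theorem. With $x_1=x^*$, we can therefore approximate any prescribed value of $T_2$ by choosing $x_{d-1}$, and then any prescribed value of $T_1$ by choosing $x_d$. The final perturbation of $x_1$ is arbitrarily small. This proves density.

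*Case 2: $q_2'=\rho q_1'$ on $I$.* Here $\rho\ne0$, and row 1 has direction $(1,\rho)$. Let $v$ be the least index with $q_{v+1}'\not\equiv\rho q_v'$ on $I$. Then $2\le v<d$, and $q_v'=\rho^{v-1}q_1'$ has no zero on $I$.

If $q_{v+1}'/q_v'$ takes a value outside $\{0,\rho\}$, use rows $1,v,d$ with $x_v$ at such a point. Otherwise this continuous ratio is identically zero, so $q_{v+1}$ is constant on $I$. Let $w<d$ be the largest index for which $q_w$ is constant on $I$. At a suitable $x_w$, row $w$ has direction $(0,1)$, and we use rows $1,w,d$.

In both subcases $x_1$ is unrestricted. Under (C4b), $q_2=\rho q_1+{\rm const}$ is onto, so $x_1$ gives $T_2$ any prescribed value. Choosing $x_d$ as in Case 1 proves density. ∎

### Proof of Corollary 3.1

The levels at which $Q_{h,\alpha}$ has a reversal in $I^d$ form an open set, because quantiles are continuous in $\alpha$. Suppose that an open interval $\mathcal A$ misses this set. Then $Q_{h,\alpha}$ is locally separable for $\alpha\in\mathcal A$. So are the quantiles at horizons $2,\dots,h-1$, by (3.1). Theorem 3.1 makes the process $(h-1)$-linear, a contradiction. The set of levels is therefore dense.

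Fix such a level, and let $x^1,\dots,x^4$ be the four points of a reversal. By continuity, there are $\delta>0$ and a ball $U$ about zero such that, for every $e\in U$, the points $x^i+e$ lie in $I^d$ and satisfy both inequalities in (2.5) with margin $\delta$.

A function $\widetilde Q$ with a monotone link violates at least one of the two inequalities. Hence
$$
\sum_{i=1}^4|Q_{h,\alpha}(x^i+e)-\widetilde Q(x^i+e)|\ge\delta\quad\text{for all }e\in U.
$$
Integrating over $U$ gives $\int_{I^d}|Q_{h,\alpha}-\widetilde Q|\,{\rm d}x\ge\delta\,{\rm vol}(U)/4$. ∎
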